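\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Delayed Projections under Random Linear Constraints:\\ Logarithmic Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing a function with condition number $\kappa$ over a subspace takes order $\sqrt\kappa$ projections in the worst case, however many unconstrained steps are made between them. We ask what happens when the constraints are generic. The objective is arbitrary, the constraint matrix is Gaussian, and the number of constraints is uniform in a range proportional to the dimension. We show that in high dimension a delayed projection method has expected relative squared error $O(\log\kappa/k)$ after $k$ projections, and that this is optimal for $\log\kappa\le k\le\kappa^{1/3}$. For smooth convex objectives, the optimal rate in function value is $k^{-3}$ up to a logarithmic factor, in place of $k^{-2}$. For quadratics and most numbers of constraints, convergence is linear at a cost polylogarithmic in $\kappa$. The delay is essential: projected gradient methods, accelerated or not, obey the classical lower bounds in the same model. The proof compares the random subspace with a family of circular cones, along which the ratio between the norms of the multiplier and the solution is monotone.
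\end{abstract}

\section{Introduction}

A linearly constrained problem (LCP) asks for the minimizer of a convex function $F$ on $\R^p$ subject to $m$ equations $A^\top x=0$. When projecting onto the feasible subspace costs much more than a gradient, the natural measure of work is the number of projections. Li and Zhang~\cite{LZ} studied this \emph{projection complexity}. They proposed to delay projections, that is, to take many unconstrained steps between two of them.

For deterministic problems, the worst-case theory leaves little room for this idea. Suppose $F$ is $L$-smooth and the solution is at distance $\Delta$ from the start. Accelerated projected gradient descent, which has no delay, reaches error $O(L\Delta^2/k^2)$ with $k$ projections. If $F$ has condition number $\kappa$, it halves the distance to the solution with $O(\sqrt\kappa)$ projections~\cite{Nes,BT}. Li and Zhang observed that matching lower bounds follow from distributed optimization~\cite{AS}, where projecting means communicating.

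Those lower bounds use a subspace that is carefully aligned with the objective. The constrained experiment in~\cite{LZ}, on the other hand, draws $A$ with independent Gaussian entries. This suggests the question of the present paper:
\begin{center}
\emph{How many projections does an arbitrary convex objective need when the constraints are generic?}
\end{center}
We find that for most values of $m$, delay replaces $\sqrt\kappa$ by $\log\kappa$, and $k^{-2}$ by nearly $k^{-3}$.

\subsection{Examples of LCPs with Random Constraints}

\paragraph{Example 1: A spectrum with one gap.}
Let $F$ be quadratic, with $r$ Hessian eigenvalues equal to $1$ and the others equal to $\kappa$. If $m$ exceeds $r$ by a constant fraction of $p$, the feasible subspace stays away from the flat directions, and the restricted problem is well conditioned. If $r$ exceeds $m$ by as much, the dual problem is well conditioned. At $m=r$, every method needs order $\sqrt\kappa$ projections (Theorem~\ref{thm:needed}). Thus some values of $m$ must be excluded.

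\paragraph{Example 2: A geometric spectrum.}
Let the eigenvalues be $\kappa^{i/p}$, $1\le i\le p$. By interlacing, the primal and dual condition numbers are now at least of order $\kappa^{1-m/p}$ and $\kappa^{m/p}$. Choosing the better of the two problems does not avoid a power of $\kappa$.

\paragraph{Example 3: A smoothed $\ell_1$ norm.}
For such an objective, the Hessian at the solution depends on $A$. As at a vertex of a linear program, one should expect its number of flat directions to be close to $m$, whatever $m$ is. So the general case cannot be treated by linearizing at the solution and excluding a few values of $m$.

\medskip
Work on the worst case since~\cite{LZ} has found new ways to attain the classical orders and has sharpened their constants. ProxSkip~\cite{MMSR} needs $O(\sqrt\kappa\log(1/\varepsilon))$ projections without momentum. Peaceman--Rachford splitting~\cite{LM} has the same order~\cite{GB,BR}. Optimal composite methods and exact values for pairs of projection oracles appear in~\cite{UTDT,Han}. Rates near $k^{-3}$ were recently obtained over the $\ell_1$ ball~\cite{Ouy,MBGM,Log}. They exploit a mismatch between two norms, which is absent here.

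For random data, average-case analysis~\cite{PS,PMPP} gives rates faster than $k^{-2}$ for particular ensembles of quadratics. Convex programs with Gaussian constraints have sharp phase transitions~\cite{ALMT}, and for signal recovery the speed of projected gradient descent is governed by the distance to the transition~\cite{ORS}. Approximate message passing~\cite{RSF,BMN}, whose vector form is related to Peaceman--Rachford splitting~\cite{GAK}, describes the limiting error for a given objective by a scalar recursion. The rates in these works depend on the objective or the ensemble. We know of no earlier bound that improves the worst-case orders for \emph{every} smooth convex objective.

\subsection{Motivation}

Let $x^*$ be the solution and $y^*=\nabla F(x^*)$ the multiplier. In Example~1, the ratio $\|y^*\|/\|x^*\|$ rises steeply as $m$ passes the hard value $r$. We show that this is a general mechanism. In a simple surrogate for the LCP, the ratio is monotone in $m$ and stays within a range polynomial in $\kappa$, so it can double only $O(\log\kappa)$ times. The LCP can be hard only near values of $m$ where the ratio changes quickly. Hence no convex function is hard for many values of $m$.

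\subsection{Our Contribution}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Constraints & Projections & Generally convex & Strongly convex\\
\hline
worst $A$, any $m$ & delayed & $\Theta(k^{-2})$ & $\Theta(\sqrt\kappa)$\\
Gaussian $A$, worst $m$ & delayed & $\Theta(k^{-2})$ & $\Theta(\sqrt\kappa)$\\
Gaussian $A$, uniform $m$ & immediate & $\Theta(k^{-2})$ & $\Theta(\sqrt\kappa)$\\
\hline
Gaussian $A$, uniform $m$ & delayed & $\Omega(k^{-3})$, $O(k^{-3}\log k)$ & $\Theta(\log\kappa)$\\
\hline
\end{tabular}
\caption{Best possible guarantees for the worst objective in high dimension. The third column is the expected value of $(F(\hat x)-F(x^*))/(L\Delta^2)$ after $k$ projections. The fourth is the number of projections needed for a small constant relative error in $x$. The upper bounds in the first three rows are classical.}
\label{tab}
\end{table}

Table~\ref{tab} summarizes the results.
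\begin{itemize}
\item We give a delayed projection method, DP-PR, whose expected relative squared error after $k$ projections is $O(\log(2\kappa)/k)$ for every smooth, strongly convex objective (Theorem~\ref{thm:strong}). The bound is nonasymptotic. It holds once $p\ge k^4\log p$, a condition that does not involve $\kappa$.
\item For generally convex objectives we obtain the rate $k^{-3}\log k$ at a feasible point (Theorem~\ref{thm:convex}).
\item For quadratics we prove linear convergence with $\mathrm{polylog}(\kappa)$ projections per digit, for most $m$ (Theorem~\ref{thm:quad}).
\item We prove lower bounds for all adaptive randomized methods. They match the first rate and match the second up to $\log k$ (Theorem~\ref{thm:lower}). We also show that the gain disappears without the delay, without the randomness of $m$, or without the randomness of $A$ (Theorem~\ref{thm:needed}).
\end{itemize}

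\section{The Problem Setup and Notation}

We consider
\begin{equation}\label{eq:lcp}
\min_{x\in\R^p}F(x)\quad\text{s.t.}\quad A^\top x=0,\qquad A\in\R^{p\times m}.
\end{equation}
Put $V=\ker A^\top$ and $n=p-m$. Let $P$ be the orthogonal projection onto $V$ and let $Q=I-P$. A solution $x^*$ and its multiplier $y^*=\nabla F(x^*)$ satisfy $x^*\in V$ and $y^*\in V^\perp$. We start at the origin and write $\Delta=\|x^*\|$.

\begin{asmp}[Objective]\label{as:F}
$F$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$. If $\mu>0$, then $\kappa=L/\mu$.
\end{asmp}

\begin{asmp}[Generic constraints]\label{as:A}
Fix $\alpha\in(0,1/4]$. After $F$ is chosen, $m$ is drawn uniformly from the set $\M$ of integers in $[\alpha p,(1-\alpha)p]$. Then $A$ is drawn with independent standard normal entries.
\end{asmp}

Given $m$, both $V$ and $V^\perp$ are uniformly distributed subspaces. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $\alpha$ and may change from line to line.

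\begin{defn}
A \emph{method with $k$ projections} knows $F$ and $m$, and may use randomness and any amount of computation. It learns about $A$ only by applying $P$ to $k$ adaptively chosen vectors, and it returns a point $\hat x$ that is almost surely feasible. It uses \emph{immediate projections} if $\hat x=x_k$, where $x_0=0$ and $x_{j+1}\in\spn\{P\nabla F(x_0),\dots,P\nabla F(x_j)\}$.
\end{defn}

Projected gradient descent, its accelerated versions, and projected conjugate gradients all use immediate projections. For $\mu>0$ we measure the relative squared error by
\[
\err(\hat x)=\min\bigl\{1,\ \|\hat x-x^*\|^2/\Delta^2\bigr\},
\]
with the convention $0/0=0$. The cap $1$ is the error of returning the starting point.

We write $F^*$ for the convex conjugate. Thus $F(x)+F^*(y)\ge\ip xy$, with equality when $y=\nabla F(x)$. We also write $\prox_{\gamma F}(z)=\argmin_x\{F(x)+\|x-z\|^2/(2\gamma)\}$. The angle $\angle(x,\Omega)$ between a vector and a set is the infimum of the angles to the nonzero elements of the set.

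\section{Delayed Projected Splitting for Random Constraints}

\subsection{The Algorithm}

Delayed projected Peaceman--Rachford splitting (DP-PR, Algorithm~\ref{alg}) iterates the map
\[
T_\sigma(z)=\frac{1-\sigma}{1+\sigma}\,(2P-I)\bigl(2\prox_{\gamma F}(z)-z\bigr),
\]
and halves $\sigma$ after each stage. Each evaluation consists of one unconstrained minimization, which is the delay, and one projection.

The ingredients are standard. The map $T_0$ is that of~\cite{LM}, and shrinking a nonexpansive map toward the origin goes back to Browder~\cite{Bro}. The step size $\gamma$ is meant to balance $\|x^*\|$ against $\gamma\|y^*\|$, a common practice in primal-dual solvers~\cite{PDLP}. In our model this balance can be found without touching $A$, by replacing the $m$ constraints with a single circular cone.

\begin{algorithm}[t]
\caption{Delayed Projected Peaceman--Rachford Splitting (DP-PR)}\label{alg}
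\begin{algorithmic}
\STATE {\bfseries Input:} function $F$, number of constraints $m$, projection budget $k\ge2$.
\STATE Draw $e$ uniformly from the unit sphere. Let $x'=\argmin\{F(x):\ip ex\ge\sqrt{m/p}\,\|x\|\}$.
\STATE Set $\gamma=\|x'\|/\|\nabla F(x')\|$, or $\gamma=1/L$ if either norm vanishes.
\STATE Set $z=0$, and let $S$ be the largest integer with $2^{S+1}-2\le k$.
\FOR{$s=1$ {\bfseries to} $S$}
\STATE $\sigma\gets2^{-s}$, \ $\beta\gets(1-\sigma)/(1+\sigma)$
\FOR{$j=1$ {\bfseries to} $2^s$}
\STATE $r\gets2\prox_{\gamma F}(z)-z$ \quad \# unconstrained steps only
\STATE $\hat x\gets\beta Pr$, \ $z\gets2\hat x-\beta r$ \quad \# one projection; afterwards $\hat x=Pz$
\ENDFOR
\ENDFOR
\STATE {\bfseries Return:} $\hat x$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
We state the results for exact inner solves. Each inner problem has condition number at most $\kappa$, so $O(\sqrt\kappa)$ accelerated gradient steps gain one digit. Since $T_\sigma$ is nonexpansive, an error $\tau$ in one proximal step moves the output by at most $2\tau$. The method stores a constant number of vectors. It saves projections at the price of additional gradients.
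\end{rem}

\subsection{Convergence Analysis}\label{sec:analysis}

The map $T_\sigma$ is a contraction, and $O(1/\sigma)$ iterations bring us close to its fixed point $z_\sigma$. The difficulty is to show that $z_\sigma$ is already close to
\[
z^*=x^*+\gamma y^*
\]
when $\sigma$ is a small multiple of $1/\log\kappa$. We do this in three lemmas, proved in Appendix~\ref{app:main}.

If $\nabla F(0)=0$, the algorithm returns the solution $0$. Otherwise, since the algorithm and $\err$ are unaffected by changes of units, we normalize
\begin{equation}\label{eq:normal}
\mu=1,\qquad L=\kappa,\qquad F(0)=0,\qquad\|\nabla F(0)\|=1.
\end{equation}
Put $\theta_m=\arcsin\sqrt{m/p}$, $\vartheta=\arcsin\sqrt\alpha$, and $J=[\vartheta/2,\ \pi/2-\vartheta/2]$. For $\varphi\in J$ define the \emph{surrogate problem}
\[
x_\varphi=\argmin\{F(x):\ip ex\ge\|x\|\sin\varphi\},\qquad y_\varphi=\nabla F(x_\varphi),
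\]
and write
\[
v_\varphi=F(x_\varphi),\qquad t_\varphi=\|x_\varphi\|,\qquad b_\varphi=\|y_\varphi\|,\qquad\lambda_\varphi=b_\varphi/t_\varphi .
\]
The algorithm uses $\gamma=1/\lambda_{\theta_m}$. Given $\theta$ and $h>0$, a subscript $\pm$ stands for $\theta\pm h$. The variation of the surrogate at scale $h$ is
\[
\Xi_h(\theta)=\log\frac{\lambda_+}{\lambda_-}+\log\frac{t_++t_-}{2\sqrt{t_+t_-}},\qquad\theta\in J_h:=\{\theta:\theta\pm h\in J\}.
\]

\begin{lem}[Surrogate lemma]\label{lem:sur}
There is an event $\mathcal E$, depending only on $e$ and of probability at least $1-C/p$, on which the following hold for all $\varphi,\psi\in J$ and $h>0$.
\begin{enumerate}
\item $c/\kappa\le t_\varphi,b_\varphi\le2\kappa$.
\item $v_\varphi-v_\psi\ge t_\varphi b_\psi\sin(\varphi-\psi)$, and $\lambda_\varphi$ is nondecreasing in $\varphi$.
\item $\Xi_h\ge0$ and $\int_{J_h}\Xi_h(\theta)\,d\theta\le Ch\log(2\kappa)$.
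\end{enumerate}
\end{lem}

The next lemma transfers the inequality in part~2 to the LCP, which behaves like the surrogate at the angle $\theta_m$. It rests on Gordon's theorem~\cite{Gor}. Replacing a Gaussian matrix by one random vector in this way is a standard device for locating the solution of a random convex program~\cite{Sto,TOH}. We need it at infeasible points too, with the sharp coefficient in front of the infeasibility. Let
\[
\zeta=\sqrt{\log(\kappa p)/p}.
\]

\begin{lem}[Comparison lemma]\label{lem:comp}
Fix $m\in\M$ and a constant $R$ depending only on $\alpha$. With probability at least $1-C/p$, the event $\mathcal E$ occurs and the following holds. For all $\|x\|,\|y\|\le R\kappa^2$, all $\varphi\in J$, and all $\theta\in[\theta_m,\theta_m+1/p]$, with $\xi=\zeta+(\theta-\varphi)^2$,
\begin{align}
F(x)-v_\varphi&\ge b_\varphi\bigl[(\theta-\varphi)\|Px\|-\|Qx\|-C\xi(\|x\|+t_\varphi)\bigr],\label{eq:primal}\\
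F^*(y)+v_\varphi&\ge t_\varphi\bigl[(\varphi-\theta)\|Qy\|-\|Py\|-C\xi(\|y\|+b_\varphi)\bigr].\label{eq:dual}
\end{align}
\end{lem}

Monotonicity of $\nabla F$ places $z_\sigma/(1-\sigma)$ in the ball with diameter $[0,z^*]$. A point of this ball is close to $z^*$ as soon as its norm is close to $\|z^*\|$. So it suffices to compare two norms, which \eqref{eq:primal} and \eqref{eq:dual} allow us to do.

\begin{lem}[Fixed point lemma]\label{lem:fix}
We always have $\|z_\sigma-z^*\|\le2\|z^*\|$. Suppose the event of Lemma~\ref{lem:comp} occurs, for a suitable $R$. Let $1/p\le h\le\vartheta/4$, $\sigma=h/2$, $\theta\in[\theta_m,\theta_m+1/p]$, and
\[
\delta=\Xi_h(\theta)+h+\zeta/h .
\]
Then $\|z_\sigma-z^*\|^2\le C\delta\|z^*\|^2$. If $\delta\le c$, then also $\|z^*\|\le2\|x^*\|$.
\end{lem}

Averaging over $m$ gives the main result.

\begin{thm}[Strongly convex case]\label{thm:strong}
Under Assumptions~\ref{as:F} and~\ref{as:A} with $\mu>0$, DP-PR uses at most $k$ projections and satisfies
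\[
\E\,\err(\hat x)\le C\left(\frac{\log(2\kappa)}{k}+k\sqrt{\frac{\log(\kappa p)}{p}}\right).
\]
In particular, $\E\,\err(\hat x)\le C\log(2\kappa)/k$ whenever $p\ge k^4\log p$.
\end{thm}

By Markov's inequality, for each $F$ and each $\eta\in(0,1)$, all but a fraction $\eta$ of the values of $m$ satisfy this bound with $C/\eta$ in place of $C$.

If $p<k^4\log p$, then $p=O(k^4\log k)$ projections reveal $P$ entirely. Taking $k$ of order $\log(2\kappa)/\varepsilon$, we see that in \emph{every} dimension expected error $\varepsilon$ costs a number of projections polynomial in $\log\kappa$ and $1/\varepsilon$.

Because $\kappa$ enters only through a logarithm, very weak regularization is enough when $\mu=0$. Put $G(x)=F(x)+L\|x\|^2/(2k^3)$ and run DP-PR on $G$. Then run $k$ steps of accelerated projected gradient descent on $G$ twice, once from the output and once from the origin. Return the result with the smaller value of $G$.

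\begin{thm}[Generally convex case]\label{thm:convex}
Let Assumptions~\ref{as:F} and~\ref{as:A} hold with $\mu=0$, and suppose \eqref{eq:lcp} almost surely has a solution. Let $x^*$ be the solution of least norm. If $k\ge2$ and $p\ge k^4\log p$, the method above uses at most $3k$ projections and returns a feasible $\hat x$ with
\[
\E\left[\frac{F(\hat x)-F(x^*)}{L\Delta^2}\right]\le\frac{C\log k}{k^3}.
\]
\end{thm}

\section{Linear Convergence for Quadratic Objectives}

Let $F(x)=\frac12x^\top Hx-\ell^\top x$ with $\mu I\preceq H\preceq LI$ and $\mu>0$. Here the hard values of $m$ can be read off the spectrum. Choose $\gamma>0$ so that $D=(I+\gamma H)^{-1}$ has trace $m$, and define
\begin{equation}\label{eq:omega}
\omega_m=\tr D(I-D).
\end{equation}
Informally, $\omega_m$ counts the eigenvalues of $H$ that are comparable to $1/\gamma$.

The point $z^*=x^*+\gamma y^*$ solves the symmetric linear system
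\begin{equation}\label{eq:system}
(P-D)z=\gamma D\ell .
\end{equation}
Multiplying by $P-D$ takes one projection and one unconstrained solve. In Appendix~\ref{app:quad} we show that the smallest singular value of $P-D$ is typically at least $c\,\omega_m/p$, and that $p/\max\{\omega_m,1\}$ has average $O(\log(2\kappa))$ over $\M$.

\begin{thm}[Quadratic case]\label{thm:quad}
Let $\eta\in(0,1)$ and $K=C\log(2\kappa)/\eta$. For every $H$, all but a fraction $\eta$ of the values $m\in\M$ have the following property. With probability at least $1-C\exp(-cp/K^2)$ over $A$, for all $\ell$ and all $\varepsilon\in(0,1)$, conjugate gradients on the normal equations of \eqref{eq:system} yields a feasible $\hat x$ with
\[
F(\hat x)-F(x^*)\le\varepsilon\Bigl[F(0)-\min_{\R^p}F\Bigr]
\]
after $O(K\log(\kappa K/\varepsilon))$ projections.
\end{thm}

\section{Lower Bounds}

The quantity $\omega_m$ also limits the progress that one projection can make. We write $o_P(1)$ for a term that tends to zero in probability as $p\to\infty$ with $k$ and $\kappa$ fixed, uniformly in the objective, in $m$, and in the method.

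\begin{lem}\label{lem:lower}
Let $F$ be quadratic with $I\preceq H\preceq\kappa I$, let $m\in\M$, and let $A$ be Gaussian. Every method with $k$ projections satisfies
\[
\|\hat x-x^*\|^2\ge\left[\Bigl(1-\frac{p\,\omega_m}{mn}\Bigr)^k-o_P(1)\right]\Delta^2 .
\]
\end{lem}

The proof combines the asymptotics of the sketched pseudoinverse~\cite{LeJ} with the fact that each query leaves a smaller problem of the same kind. The latter idea was used for Wishart matrices in~\cite{BHSW}; see also~\cite{CMW} for lower bounds on first-order methods with Gaussian data. Suitable spectra now show that the rates of Section~\ref{sec:analysis} are essentially the best possible.

\begin{thm}[Optimality]\label{thm:lower}
Let Assumption~\ref{as:A} hold and let $k\ge22$.
\begin{enumerate}
\item For $\kappa\ge k^3$ and all large $p$, there is a quadratic with condition number at most $\kappa$ on which every method with $k$ projections has $\E\,\err(\hat x)\ge c\min\{1,(\log\kappa)/k\}$.
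\item For all large $p$, there is an $L$-smooth convex quadratic on which every method with $k$ projections has $\E[(F(\hat x)-F(x^*))/(L\Delta^2)]\ge c/k^3$.
\end{enumerate}
\end{thm}

The last theorem gives the lower bounds in the first three rows of Table~\ref{tab}.

\begin{thm}[Each ingredient is needed]\label{thm:needed}
Let $k\ge1$ and $\kappa=C_0k^2$, where $C_0=C_0(\alpha)$ is large enough. Consider one of the following settings.
\begin{enumerate}
\item Assumption~\ref{as:A} holds, but the method uses immediate projections.
\item $A$ is Gaussian, but $m\in\M$ is fixed before $F$ is chosen.
\item $m\in\M$ is chosen after $F$ in any way, but $A$ has a suitable non-Gaussian distribution.
\end{enumerate}
In each setting there is a quadratic with $\mu=1$ and $L=\kappa$ on which every permitted method with $k$ projections has, with probability tending to one as $p\to\infty$,
\[
\|\hat x-x^*\|^2\ge\frac{\Delta^2}2\qquad\text{and}\qquad F(\hat x)-F(x^*)\ge\frac{L\Delta^2}{4C_0k^2}.
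\]
\end{thm}

Part~1 and Theorem~\ref{thm:strong} give an exponential separation between immediate and delayed projections under the same distribution of constraints.

\section{Conclusion and Discussions}

For Gaussian constraints, a convex objective can force order $\sqrt\kappa$ projections for constant accuracy only at a small set of values of $m$. On average over $m$, the right order is $\log\kappa$, and it is attained by delaying projections. Several questions remain.

\paragraph{Accuracy for a typical $m$.}
Theorem~\ref{thm:lower} concerns expectations, and for $k\gg\log\kappa$ it is driven by exceptional values of $m$. For a typical $m$, quadratics converge linearly. We do not know the best rate for a general objective and a typical $m$. The factor $\log k$ between Theorems~\ref{thm:convex} and~\ref{thm:lower} is also open.

\paragraph{Other dimensions.}
The condition $p\ge k^4\log p$ comes from the error $\zeta$ in the comparison lemma and may not be necessary. Our constants also deteriorate as $\alpha\to0$, so the case $m=o(p)$ is not covered.

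\paragraph{Other constraints.}
The proofs use rotational invariance and do not apply to consensus or network flow constraints. It would be useful to know whether sparse or subsampled constraint matrices behave like Gaussian ones.

\begin{thebibliography}{99}\small
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem{PDLP} D. Applegate et al. Practical large-scale linear programming using primal-dual hybrid gradient. \emph{NeurIPS}, 2021.
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sciences}, 2009.
\bibitem{BMN} R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference}, 2020.
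\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{BR} L. Brice\~no-Arias and F. Rold\'an. Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting. arXiv:2601.12190.
\bibitem{Bro} F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. \emph{Arch. Rational Mech. Anal.}, 1967.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem{GAK} C. Gerbelot, A. Abbara, and F. Krzakala. Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. arXiv:2002.04372.
\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automatic Control}, 2017.
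\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{Han} Y. Han, F. Guan, K. Lv, Y. Bai, and J. Yuan. An exchange law and the cost of unknown angles for Douglas--Rachford projection oracles. arXiv:2612.48343.
\bibitem{LeJ} D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.
\bibitem{LZ} X. Li and Z. Zhang. Delayed projection techniques for linearly constrained problems: convergence rates, acceleration, and applications. arXiv:2101.01505.
\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{Log} T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
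\bibitem{MMSR} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! \emph{ICML}, 2022.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Ouy} Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.
\bibitem{ORS} S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Information Theory}, 2018.
\bibitem{PMPP} C. Paquette, B. van Merri\"enboer, E. Paquette, and F. Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. \emph{Found. Comput. Math.}, 2023.
\bibitem{PS} F. Pedregosa and D. Scieur. Average-case acceleration through spectral density estimation. \emph{ICML}, 2020.
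\bibitem{RSF} S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Information Theory}, 2019.
\bibitem{Sto} M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{UTDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
\end{thebibliography}

\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\section{Useful Lemmas}

Throughout the appendix we assume that $p$ exceeds a constant depending on $\alpha$. For smaller $p$, the upper bounds hold trivially after enlarging $C$. We use three known results.

For a nonempty subset $\Omega$ of the unit sphere, let $w(\Omega)=\E\sup_{u\in\Omega}\ip gu$, where $g$ is standard normal in $\R^p$.

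\begin{lem}[Gordon~\cite{Gor}, with Gaussian concentration]\label{lem:gordon}
Let $A\in\R^{p\times m}$ be standard Gaussian, $m\le p$, and $r\ge0$. Each of the following holds with probability at least $1-2e^{-r^2/2}$:
\begin{gather*}
\inf_{u\in\Omega}\|A^\top u\|>\sqrt m-1-w(\Omega)-r,\qquad\sup_{u\in\Omega}\ip gu\ge w(\Omega)-r,\\
\bigl|\|g\|-\sqrt p\bigr|\le1+r,\qquad\|A\|\le2\sqrt p+r .
\end{gather*}
\end{lem}

\begin{lem}[{\cite[Theorem 4.4]{BT}}]\label{lem:agd}
Let $G$ be convex and $L'$-smooth, with a minimizer $x_G$ on $V$. After $k$ steps from $x_0\in V$, accelerated projected gradient descent has used $k$ projections and returns $x_k\in V$ with $G(x_k)-G(x_G)\le2L'\|x_0-x_G\|^2/k^2$.
\end{lem}

\begin{lem}[{\cite[Theorem 4.1(ii), with zero regularization]{LeJ}}]\label{lem:sketch}
Let $p\to\infty$ with $n/p$ in a compact subset of $(0,1)$. Let $H$ be deterministic and symmetric with spectrum in a fixed compact subset of $(0,\infty)$, and let $q,\ell$ be deterministic unit vectors. Let $\lambda>0$ solve $\tr H(H+\lambda I)^{-1}=n$. If $X\in\R^{p\times n}$ is standard Gaussian, then
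\[
q^\top X(X^\top HX)^{-1}X^\top\ell-q^\top(H+\lambda I)^{-1}\ell\to0\quad\text{almost surely}.
\]
\end{lem}

Since this holds along every sequence of data, the convergence in probability is uniform in $(H,q,\ell,n)$.

\section{Proof of Delayed Projected Splitting}\label{app:main}

\subsection{Surrogate Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sur}]
The feasible set of the surrogate is the circular cone with axis $e$ and half-angle $\pi/2-\varphi$. Its dual cone has half-angle $\varphi$. Optimality says that $y_\varphi$ lies in the dual cone and $\ip{x_\varphi}{y_\varphi}=0$. In particular $F^*(y_\varphi)=-v_\varphi$.

\emph{Part 1.} By \eqref{eq:normal},
\[
t_\varphi^2\le\ip{y_\varphi-\nabla F(0)}{x_\varphi}=-\ip{\nabla F(0)}{x_\varphi}\le t_\varphi .
\]
So $t_\varphi\le1$ and $b_\varphi\le1+\kappa\le2\kappa$. The same argument gives
\begin{equation}\label{eq:apriori}
\|x^*\|\le1,\qquad\|y^*\|\le2\kappa .
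\end{equation}
Let $x^\circ$ be the unconstrained minimizer, so $\|x^\circ\|\ge1/\kappa$. Let $\mathcal E$ be the event that both $x^\circ$ and $\nabla F(0)$ make an angle at least $\pi/2-\vartheta/4$ with $e$. By Chebyshev's inequality it fails with probability at most $C/p$. On $\mathcal E$, both vectors are at angle at least $\vartheta/4$ from both cones. Hence
\[
b_\varphi\ge\|x_\varphi-x^\circ\|\ge c/\kappa,\qquad\kappa t_\varphi\ge\|y_\varphi-\nabla F(0)\|\ge c .
\]

\emph{Part 2.} Passing through $e$ gives $\angle(x_\varphi,y_\psi)\le\pi/2-\varphi+\psi\le\pi$. Therefore
\[
v_\varphi-v_\psi=F(x_\varphi)+F^*(y_\psi)\ge\ip{x_\varphi}{y_\psi}\ge t_\varphi b_\psi\sin(\varphi-\psi).
\]
Exchanging $\varphi$ and $\psi$, we obtain
\begin{equation}\label{eq:sandwich}
t_\varphi t_\psi\lambda_\psi\sin(\varphi-\psi)\le v_\varphi-v_\psi\le t_\varphi t_\psi\lambda_\varphi\sin(\varphi-\psi).
\end{equation}
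For $\varphi>\psi$ this gives $\lambda_\psi\le\lambda_\varphi$.

\emph{Part 3.} Both terms of $\Xi_h$ are nonnegative, by part~2 and the arithmetic-geometric mean inequality. Apply \eqref{eq:sandwich} to each difference in $v_+-v_-=(v_+-v_\theta)+(v_\theta-v_-)$. Since $\sin2h\le2\sin h$ and $\lambda_\theta\ge\lambda_-$, we get $2t_+t_-\lambda_+\ge t_\theta(t_++t_-)\lambda_-$. Thus
\[
\Xi_h(\theta)\le2(\log\lambda_+-\log\lambda_-)+\tfrac12(\log t_++\log t_--2\log t_\theta).
\]
For any bounded measurable $f$ on $J$, cancellation gives $|\int_{J_h}(f(\theta\pm h)-f(\theta))\,d\theta|\le2h\sup|f|$. By part~1, $|\log t_\varphi|$ and $|\log\lambda_\varphi|$ are at most $C\log(2\kappa)$. Integrating the last display finishes the proof.
\end{proof}

\subsection{Comparison Lemma}

We first restate Gordon's theorem in terms of angles.

\begin{lem}\label{lem:angle}
Fix $m\in\M$, $r\ge1$, and a nonempty subset $\Omega$ of the sphere. With probability at least $1-6e^{-r^2/2}$,
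\[
\angle(e,\Omega)\le\frac\pi2-\theta_m+\inf_{u\in\Omega}\angle(u,V)+\frac{Cr}{\sqrt p}.
\]
\end{lem}

\begin{proof}
Let $\Omega_a$ be the set of unit vectors at angle at most $a$ from $\Omega$. The function $a\mapsto w(\Omega_a)$ is continuous, and $w(\Omega_\pi)\ge\sqrt p-1$. Let $a\ge0$ be minimal with $w(\Omega_a)\ge\sqrt m-1-r$. Assume the first three events of Lemma~\ref{lem:gordon} for $\Omega_a$, with $e=g/\|g\|$.

If $a>0$, then $w(\Omega_a)=\sqrt m-1-r$, so the first event shows that $\Omega_a$ misses $V$. In all cases, therefore, $a\le\inf_{u\in\Omega}\angle(u,V)$. The other two events give
\[
\sup_{u\in\Omega_a}\ip eu\ge\sin\theta_m-(2+3r)/\sqrt p .
\]
Since $\sin\theta_m$ is bounded away from $0$ and $1$, it follows that $\angle(e,\Omega_a)\le\pi/2-\theta_m+Cr/\sqrt p$. Finally, $\angle(e,\Omega)\le\angle(e,\Omega_a)+a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
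Let $\tau=1/(p\kappa^2)$. For integers $i,j$ consider the deterministic sets
\[
\Omega_{ij}=\bigl\{x/\|x\|:\ 0<\|x\|\le R\kappa^2,\ \lfloor\|x\|/\tau\rfloor=i,\ \lfloor F(x)/\tau\rfloor=j\bigr\}.
\]
On this ball $|F|\le C\kappa^5$, so at most $C\kappa^{11}p^2$ of the sets are nonempty. Apply Lemma~\ref{lem:angle} to all of them with $r=C\sqrt{\log(\kappa p)}$. The total failure probability is at most $C/p$. Assume these events and $\mathcal E$.

For $x=0$, inequality \eqref{eq:primal} follows from $F(0)+F^*(y_\varphi)\ge0$. Otherwise put $a=\angle(x,V)\in[0,\pi/2]$. The set $\Omega_{ij}$ determined by $x$ provides a point $\tilde x$ with
\[
\bigl|\|\tilde x\|-\|x\|\bigr|\le\tau,\qquad F(\tilde x)\le F(x)+\tau,\qquad\angle(\tilde x,e)\le\pi/2-\theta+a+C\zeta .
\]
Hence $\angle(\tilde x,y_\varphi)\le B+C\zeta$, where $B=\pi/2+a+\varphi-\theta$ lies in $[0,\pi+|\varphi-\theta|]$. The cosine is decreasing on $[0,\pi]$ and $1$-Lipschitz, and $\cos(\min\{B,\pi\})\ge\cos B-(\varphi-\theta)^2/2$. So
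\[
\cos\angle(\tilde x,y_\varphi)\ge\sin(\theta-\varphi-a)-C\xi\ge(\theta-\varphi)\cos a-\sin a-C\xi .
\]
Now $\|x\|\cos a=\|Px\|$ and $\|x\|\sin a=\|Qx\|$. Therefore
\begin{align*}
F(x)-v_\varphi&\ge F(\tilde x)+F^*(y_\varphi)-\tau\ge\ip{\tilde x}{y_\varphi}-\tau\\
&\ge b_\varphi\bigl[(\theta-\varphi)\|Px\|-\|Qx\|-C\xi\|x\|\bigr]-\tau(1+b_\varphi).
\end{align*}
By Lemma~\ref{lem:sur}(1), $\tau(1+b_\varphi)\le C\zeta t_\varphi b_\varphi$. This proves \eqref{eq:primal}.

For \eqref{eq:dual}, repeat the argument with $F^*$, $V^\perp$ and $x_\varphi$ in place of $F$, $V$ and $y_\varphi$. The subspace $V^\perp$ is uniform with codimension $n\in\M$, so the angles $\theta_m,\theta,\varphi$ are replaced by their complements to $\pi/2$. The count of sets remains valid because $0\le F^*(y)\le\|y-\nabla F(0)\|^2/2$.
\end{proof}

\subsection{Fixed Point Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
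\emph{Step 1: reduction to norms.}
Write $z_\sigma=x+\gamma y$ with $x=\prox_{\gamma F}(z_\sigma)$ and $y=\nabla F(x)$. Applying $P$ and $Q$ to $z_\sigma=T_\sigma(z_\sigma)$ gives
\begin{equation}\label{eq:fixed}
\gamma Py=-\sigma Px,\qquad Qx=-\sigma\gamma Qy .
\end{equation}
Put $\bar z=Px+\gamma Qy$. Then $z_\sigma=(1-\sigma)\bar z$ and
\begin{equation}\label{eq:gap}
\gamma\bigl(F(x)+F^*(y)\bigr)=\gamma\ip xy=-\sigma\|\bar z\|^2 .
\end{equation}
Monotonicity of $\nabla F$ gives $0\le\gamma\ip{x-x^*}{y-y^*}=\sigma\ip{\bar z}{z^*-\bar z}$. Hence
\begin{equation}\label{eq:ball}
\|\bar z-z^*\|^2\le\|z^*\|^2-\|\bar z\|^2,\qquad\|z_\sigma-z^*\|\le\|\bar z-z^*\|+\sigma\|z^*\| .
\end{equation}
This proves the first claim. It also allows us to assume from now on that $\delta$ is below a small constant.

By Lemma~\ref{lem:sur}(1) and its proof, $c/\kappa^2\le\gamma\le C\kappa$. By \eqref{eq:fixed} and \eqref{eq:ball}, both $\|x\|$ and $\gamma\|y\|$ are at most $\|z^*\|$. With \eqref{eq:apriori}, the norms of $x,y,x^*,y^*$ are therefore at most $R\kappa^2$ for a suitable $R$. So \eqref{eq:primal} and \eqref{eq:dual} apply to these points at the angles $\theta\pm h\in J$, where $\xi=\zeta+h^2\le h\delta$.

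\emph{Step 2: units.}
Let $t=\sqrt{t_+t_-}$ and $a_\pm=t_\pm/t$. The definition of $\Xi_h$ gives
\begin{equation}\label{eq:a}
a_+a_-=1,\qquad a_++a_-=2+O(\delta),\qquad(a_+-a_-)^2=O(\delta).
\end{equation}
Since $\theta-h\le\theta_m\le\theta+h$, we have $\lambda_-\le1/\gamma\le\lambda_+\le e^\delta\lambda_-$. With \eqref{eq:sandwich} this yields
\begin{equation}\label{eq:b}
\gamma b_\pm/t=a_\pm+O(\delta),\qquad\frac{\gamma(v_+-v_-)}{ht^2}=2+O(\delta).
\end{equation}
In the next two steps we repeatedly add one instance of \eqref{eq:primal} to one instance of \eqref{eq:dual}, and multiply the sum by $\gamma/(ht^2)$.

\emph{Step 3: an upper bound on $\|z^*\|$.}
Put $u_*=\|x^*\|/t$ and $w_*=\gamma\|y^*\|/t$. Recall that $F(x^*)+F^*(y^*)=0$, $Qx^*=0$ and $Py^*=0$. Use \eqref{eq:primal} at $\theta-h$ and \eqref{eq:dual} at $\theta+h$. By \eqref{eq:b},
\[
(1-O(\delta))(a_-u_*+a_+w_*)\le2+O(\delta).
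\]
So $u_*,w_*=O(1)$, and the arithmetic-geometric mean inequality gives $u_*w_*\le1+O(\delta)$.

Using both inequalities at $\theta+h$ gives $a_+(w_*-u_*)\le O(\delta)$. Using both at $\theta-h$ gives $a_-(u_*-w_*)\le O(\delta)$. Thus $|u_*-w_*|=O(\delta)$, and
\begin{equation}\label{eq:upper}
\|z^*\|^2/t^2=2u_*w_*+(u_*-w_*)^2\le2+O(\delta).
\end{equation}

\emph{Step 4: a lower bound on $\|\bar z\|$.}
Put $u=\|Px\|/t$, $w=\gamma\|Qy\|/t$, and $\varrho=\sqrt{u^2+w^2}=\|\bar z\|/t$. These are $O(1)$ by \eqref{eq:ball} and \eqref{eq:upper}. By \eqref{eq:fixed}, $\|Qx\|/t=hw/2$ and $\gamma\|Py\|/t=hu/2$.

Now use \eqref{eq:primal} at $\theta+h$ and \eqref{eq:dual} at $\theta-h$. With \eqref{eq:gap} and \eqref{eq:b} we get
\[
-\tfrac12\varrho^2-2\ge-a_+(u+w/2)-a_-(w+u/2)-O(\delta).
\]
By the Cauchy--Schwarz inequality, $2+\varrho^2/2\le N\varrho+O(\delta)$, where by \eqref{eq:a}
\[
N^2=(a_++a_-/2)^2+(a_-+a_+/2)^2=\tfrac92+\tfrac54(a_+-a_-)^2=\tfrac92+O(\delta).
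\]
Consequently
\[
\tfrac12(\sqrt2-\varrho)(2\sqrt2-\varrho)=2-\tfrac3{\sqrt2}\varrho+\tfrac12\varrho^2\le O(\delta),
\]
which forces $\varrho\ge\sqrt2-O(\delta)$.

\emph{Step 5: conclusion.}
By \eqref{eq:ball} and \eqref{eq:upper}, $\|\bar z-z^*\|^2\le C\delta t^2$, while $\|z^*\|\ge\varrho t\ge t$. Since $\sigma^2\le\delta$, the second inequality in \eqref{eq:ball} gives $\|z_\sigma-z^*\|^2\le C\delta\|z^*\|^2$. Finally, $u_*^2+w_*^2\ge1$ and $|u_*-w_*|=O(\delta)$ imply $w_*\le\sqrt3\,u_*$ for small $\delta$. That is, $\|z^*\|\le2\|x^*\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

\begin{proof}
Under \eqref{eq:normal} we have $x^*\ne0$ almost surely. For stage $s$ put
\[
\sigma=2^{-s},\qquad h=2\sigma,\qquad Z_s=\frac{\|z_\sigma-z^*\|}{\|z^*\|},\qquad\varepsilon_s=2^{-s}\log(2\kappa)+2^s\zeta .
\]
We claim that
\begin{equation}\label{eq:stage}
\E Z_s^2\le C\varepsilon_s,\qquad\Pr(\|z^*\|>2\|x^*\|)\le C\varepsilon_s .
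\end{equation}
If $h\notin[1/p,\vartheta/4]$, then $\varepsilon_s\ge c$ and the claim follows from $Z_s\le2$.

Otherwise, draw $\theta$ uniformly from $[\theta_m,\theta_m+1/p]$. The angles $\theta_m$ are $1/p$-separated, because $\sin^2$ is $1$-Lipschitz. So $\theta$ has density at most $p/|\M|\le C$ on $J_h$, and it is independent of $e$. Lemma~\ref{lem:sur}(3) gives $\E[\delta\mathbf 1_{\mathcal E}]\le C\varepsilon_s$. The event of Lemma~\ref{lem:comp} fails with probability at most $C/p\le C\varepsilon_s$. Lemma~\ref{lem:fix} and Markov's inequality now give \eqref{eq:stage}.

The map $2\prox_{\gamma F}-I$ is nonexpansive and $2P-I$ is an isometry. So stage $s$ shrinks the distance to $z_\sigma$ by a factor at most $((1-\sigma)/(1+\sigma))^{1/\sigma}\le e^{-2}$. Let $d_s=\|z-z^*\|/\|z^*\|$ at the end of stage $s$, with $d_0=1$. Then $d_s\le e^{-2}d_{s-1}+(1+e^{-2})Z_s$, and so $d_s^2\le d_{s-1}^2/4+3Z_s^2$. Unrolling this recursion,
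\[
\E d_S^2\le4^{-S}+C\sum_{s=1}^S4^{s-S}\varepsilon_s\le C\varepsilon_S .
\]
Since $\hat x-x^*=P(z-z^*)$, we conclude that
\[
\E\,\err(\hat x)\le4\,\E d_S^2+\Pr(\|z^*\|>2\|x^*\|)\le C\varepsilon_S .
\]
This is the stated bound, because $k/4\le2^S\le k$. If $p\ge k^4\log p$, then $k\zeta\le k^{-1}\sqrt{1+\log\kappa/\log p}\le C\log(2\kappa)/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
The function $G$ is $2L$-smooth and has condition number at most $k^3+1$. Let $x_G$ be its minimizer on $V$. From $G(x_G)\le G(x^*)$ and $F(x^*)\le F(x_G)$ we get $\|x_G\|\le\Delta$.

Let $\err_G$ be the error of DP-PR on $G$. One of the two starting points has squared distance $\err_G\|x_G\|^2$ from $x_G$. By Lemma~\ref{lem:agd},
\[
F(\hat x)\le G(\hat x)\le G(x_G)+\frac{4L\Delta^2\err_G}{k^2}\le F(x^*)+L\Delta^2\left(\frac1{2k^3}+\frac{4\err_G}{k^2}\right).
\]
Theorem~\ref{thm:strong} gives $\E\,\err_G\le C(\log k)/k$.
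\end{proof}

\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

\subsection{Helper Lemmas}

Regard $m=\tr(I+\gamma H)^{-1}$ as a continuous variable, and let $d_i\in(0,1)$ be the eigenvalues of $D$. Since $\partial d_i/\partial\log\gamma=-d_i(1-d_i)$, we have
\begin{equation}\label{eq:flow}
\frac{dm}{d\log\gamma}=-\omega_m,\qquad\Bigl|\frac{d\omega_m}{dm}\Bigr|\le1,\qquad\frac n{mL}\le\gamma\le\frac n{m\mu}.
\end{equation}
The last bounds follow from $p/(1+\gamma L)\le m\le p/(1+\gamma\mu)$.

\begin{lem}\label{lem:sum}
$\sum_{m\in\M}1/\max\{\omega_m,1\}\le C\log(2\kappa)$.
\end{lem}

\begin{proof}
On $[m,m+1]$ the function $\omega$ is at most $2\max\{\omega_m,1\}$. So the sum is at most $2\int dm/\omega_m$, taken over $[\alpha p,(1-\alpha)p+1]$. By \eqref{eq:flow}, the integral equals the change in $\log\gamma$, which is at most $\log\kappa+C$.
\end{proof}

\begin{lem}\label{lem:gap}
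Suppose $\omega=\omega_m\ge32\sqrt p$, and put $\tau=\omega/(200p)$. With probability at least $1-C\exp(-c\omega^2/p)$, all singular values of $P-D$ lie in $[\tau,1]$.
\end{lem}

\begin{proof}
The upper bound holds because $0\preceq P,D\preceq I$. Let $\Omega$ be the set of unit vectors $u$ with $\gamma u^\top Hu\le4\tau$. These satisfy $u^\top(I+2\gamma H)u\le1+8\tau$. If $\Omega$ is nonempty, the Cauchy--Schwarz inequality and $d/(2-d)\le d-d(1-d)/2$ give
\[
w(\Omega)^2\le(1+8\tau)\tr(I+2\gamma H)^{-1}\le(1+8\tau)(m-\omega/2)\le m-\omega/4 .
\]
Thus $w(\Omega)\le\sqrt m-\omega/(8\sqrt p)$. Apply Lemma~\ref{lem:gordon} with $r=\omega/(32\sqrt p)\in[1,\sqrt p]$. With the stated probability, every $u\in\Omega$ satisfies
\[
3\sqrt p\,\|Qu\|\ge\|A^\top u\|\ge\omega/(16\sqrt p),\qquad\text{so}\qquad\|Qu\|>2\tau .
\]
The same argument applies to $(\gamma H)^{-1}$ and $V^\perp$, with $I-D$ in place of $D$. So we may also assume that every unit $u$ with $u^\top(\gamma H)^{-1}u\le4\tau$ satisfies $\|Pu\|>2\tau$.

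Suppose now that $\|z\|=1$ and $\|(P-D)z\|\le\tau$. Put $x=Dz$ and $y=z-x=\gamma Hx$. Then $(P-D)z=Py-Qx$ and $\|x\|^2+\|y\|^2\le1$. Hence $\|Py\|,\|Qx\|\le\tau$ and
\[
\gamma x^\top Hx=y^\top(\gamma H)^{-1}y=\ip{Px}{Py}+\ip{Qx}{Qy}\le\tau .
\]
One of $x,y$ has norm at least $1/2$. Normalizing it contradicts the previous paragraph.
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}
By Lemma~\ref{lem:sum} and Markov's inequality, $\max\{\omega_m,1\}\ge p/K$ for all but a fraction $\eta$ of $\M$. We may assume $p\ge(32K)^2$, since otherwise the probability bound is vacuous. Then $\omega_m\ge p/K\ge32\sqrt p$, and Lemma~\ref{lem:gap} applies with $\tau\ge1/(200K)$.

Equation \eqref{eq:system} holds at $z^*$ because $D(z^*+\gamma\ell)=x^*=Pz^*$. After $j$ iterations from zero, conjugate gradients on the normal equations has used $O(j)$ projections. Its standard bound is $\|(P-D)(z_j-z^*)\|\le2e^{-2\tau j}\|\gamma D\ell\|$. Moreover,
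\[
\|\gamma D\ell\|^2\le\|H^{-1}\ell\|^2\le\frac2\mu\bigl[F(0)-\min F\bigr].
\]
So $\hat x=Pz_j$ satisfies
\[
F(\hat x)-F(x^*)\le\frac L2\|z_j-z^*\|^2\le\frac{4\kappa}{\tau^2}e^{-4\tau j}\bigl[F(0)-\min F\bigr].
\]
It suffices to take $j=O(K\log(\kappa K/\varepsilon))$.
\end{proof}

\section{Proof of the Lower Bounds}

In this section $\lambda=1/\gamma$, so that $D=\lambda(H+\lambda I)^{-1}$ and $\tr D=m$. This is the $\lambda$ of Lemma~\ref{lem:sketch}. Since $\tr D^2\ge m^2/p$, we have $\omega_m\le mn/p$.

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
\emph{Step 1: one direction.}
We claim that for a deterministic unit vector $q$,
\begin{equation}\label{eq:one}
\ip q{x^*}^2\le\bigl(\omega_m/m+o_P(1)\bigr)\|x^*\|^2 ,
\end{equation}
uniformly for $m/p$ in a compact subset of $(0,1)$. This is trivial for $\ell=0$, so let $\|\ell\|=1$.

Represent $V$ as the range of a Gaussian matrix $X\in\R^{p\times n}$. Then $x^*=X(X^\top HX)^{-1}X^\top\ell$. With $\bar x=(H+\lambda I)^{-1}\ell$, Lemma~\ref{lem:sketch} gives $\ip q{x^*}=\ip q{\bar x}+o_P(1)$.

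To find $\|x^*\|$, let $U$ have orthonormal columns spanning $V$. For $|s|\le1/2$ put
\[
f(s)=\ell^\top U(U^\top HU+sI)^{-1}U^\top\ell,\qquad\bar f(s)=\ell^\top\bigl(H+(s+\lambda(s))I\bigr)^{-1}\ell,
\]
where $\lambda(s)$ is the value of $\lambda$ for $H+sI$. Lemma~\ref{lem:sketch} gives $f(s)=\bar f(s)+o_P(1)$ for each $s$. The function $f$ is convex, with $f'(0)=-\|x^*\|^2$.

By \eqref{eq:flow}, $\lambda(s)$ and the corresponding $\omega/p$ are bounded above and below independently of $p$. Differentiating $\lambda(s)\tr(H+(s+\lambda(s))I)^{-1}=m$ gives $\lambda'm=(1+\lambda')(m-\omega)$, that is, $1+\lambda'=m/\omega$. In particular $\bar f''$ is bounded independently of $p$. Bounding $f'(0)$ between its left and right difference quotients therefore yields
\[
\|x^*\|^2=-\bar f'(0)+o_P(1)=\frac m{\omega_m}\|\bar x\|^2+o_P(1).
\]
As $\|\bar x\|$ is bounded below and $\ip q{\bar x}^2\le\|\bar x\|^2$, the claim follows.

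\emph{Step 2: the problem left after $j$ queries.}
Condition on the random seed of the method. After queries $q_1,\dots,q_j$, let
\[
W_j=\spn\{Pq_1,\dots,Pq_j\},\qquad Y_j=W_j\oplus\spn\{Qq_1,\dots,Qq_j\}.
\]
The method knows $P$ on $Y_j$, so we may assume that $q_{j+1}$ is a unit vector in $Y_j^\perp$. Write $V=W_j\oplus V_j$ with $V_j\subset Y_j^\perp$.

Given the answers so far, $V_j$ is a uniform subspace of dimension $n-j$ in the $(p-2j)$-dimensional space $Y_j^\perp$. This follows by induction, since rotations that fix $Y_j$ pointwise preserve both the law of $V$ and all the answers.

The component $x_j^*$ of $x^*$ in $V_j$ minimizes over $V_j$ the known quadratic
\[
F_j(x)=\min_{a\in W_j}F(x+a),\qquad x\in Y_j^\perp .
\]
Its Hessian is a Schur complement of a compression of $H$, so its spectrum lies in $[1,\kappa]$. Extended by zero, it differs from $H$ by a matrix of rank at most $5j$. By interlacing and \eqref{eq:flow}, the value of \eqref{eq:omega} for this smaller problem is $\omega_m+o(p)$.

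\emph{Step 3: one query.}
Let $q=q_{j+1}$. Conditionally on the past, $\|Pq\|^2=n/p+o_P(1)$, and \eqref{eq:one} applies to the smaller problem. Since $\ip{Pq}{x_j^*}=\ip q{x_j^*}$,
\[
\|x_{j+1}^*\|^2=\|x_j^*\|^2-\frac{\ip q{x_j^*}^2}{\|Pq\|^2}\ge\Bigl(1-\frac{p\,\omega_m}{mn}-o_P(1)\Bigr)\|x_j^*\|^2 .
\]
After $k$ queries, a point outside $W_k$ has conditional probability zero of being feasible. So $\hat x\in W_k$ almost surely, and $\|\hat x-x^*\|\ge\|x_k^*\|$. Multiplying the $k$ inequalities proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Call $m$ \emph{hard} if $p/4\le m\le3p/4$ and $\omega_m\le2p/k$. For a hard $m$ we have $p\,\omega_m/(mn)\le11/k\le1/2$. Lemma~\ref{lem:lower} then gives $\err(\hat x)\ge e^{-22}-o_P(1)$. It remains to construct spectra with many hard values. An eigenvalue $\nu$ contributes $\lambda/(\lambda+\nu)$ to $m$. It contributes $\lambda\nu/(\lambda+\nu)^2\le\min\{\lambda/\nu,\nu/\lambda\}$ to $\omega_m$. In both parts, $\ell$ is any nonzero vector.

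\emph{Part 1.} Replacing $\kappa$ by $\min\{\kappa,e^k\}$, assume $k^3\le\kappa\le e^k$. Put $N=\lfloor p\log\kappa/(4k)\rfloor\le p/4$. Let $H$ have the eigenvalues $\kappa^{i/N}$, $1\le i\le N$, and split the others as evenly as possible between $1$ and $\kappa$.

Let $\lambda\in[k,\kappa/k]$. The eigenvalues at the two ends contribute at most $p/k$ to $\omega$. The geometric part contributes
\[
\frac p{4k}\int_1^\kappa\frac{\lambda\,d\nu}{(\lambda+\nu)^2}+o(p)=\frac p{4k}\Bigl(\frac\lambda{\lambda+1}-\frac\lambda{\lambda+\kappa}\Bigr)+o(p).
\]
So $p/(8k)\le\omega\le2p/k$ for large $p$. Also $|m/p-1/2|\le1/8+1/k+o(1)<1/4$.

Thus every integer $m$ reached by such a $\lambda$ is hard. By \eqref{eq:flow}, these values fill an interval of length at least
\[
\frac p{8k}\log\frac\kappa{k^2}\ge\frac{p\log\kappa}{24k}.
\]
Averaging over $m$ proves part~1.

\emph{Part 2.} Let $H$ have $\lceil p/2\rceil$ eigenvalues equal to $1$ and the others equal to $L=2k^2$. Other values of $L$ follow by scaling. For $\lambda\in[k,2k]$ we have $p/(16k)\le\omega\le p/k$ and $|m/p-1/2|\le1/k+o(1)$. By \eqref{eq:flow}, a fraction at least $c/k$ of $\M$ is hard. Finally, feasibility and strong convexity give
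\[
F(\hat x)-F(x^*)\ge\tfrac12\|\hat x-x^*\|^2\ge\frac{L\Delta^2}{4k^2}\err(\hat x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:needed}}

\begin{proof}
The bound on function values follows from the bound on distances by strong convexity.

\emph{Setting 1.} We embed Nesterov's example~\cite{Nes} in a fixed number $r>k$ of coordinates. Let $T$ be the $r\times r$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Put
\[
F(x)=\tfrac12\|x\|^2+\tfrac{\kappa-1}8\,x_{1:r}^\top Tx_{1:r}-x_1 .
\]
Let $B$ consist of the first $r$ columns of $P$. Its Gram matrix is $\Gamma=B^\top B=aI+o_P(1)$, where $a=n/p\ge\alpha$. The range of $B$ contains $P\nabla F(0)$ and is invariant under $PHP$. So it contains $x^*$ and all the iterates.

In the orthonormal coordinates $x=B\Gamma^{-1/2}u$, the Hessian is $I+\frac{\kappa-1}4\Gamma^{1/2}T\Gamma^{1/2}$, and the linear term is the first column of $\Gamma^{1/2}$. The output lies in the Krylov space of order $k$ generated by this pair.

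When $\Gamma=aI$, the Krylov space consists of the first $k$ coordinates. The solution has entries proportional to $\rho^i-\rho^{2r+2-i}$, where $\rho\in(0,1)$ solves $(1-\rho)^2/\rho=4/(a(\kappa-1))$. As $r\to\infty$, the fraction of its squared norm beyond coordinate $k$ tends, uniformly in $a$, to
\[
\rho^{2k}\ge1-\frac{4k}{\sqrt{\alpha(\kappa-1)}}\ge\frac34
\]
for large $C_0$. Fix $r$ so that this fraction exceeds $2/3$. The $k$ Krylov vectors are linearly independent at $\Gamma=aI$, so the relative distance from the solution to their span is continuous in $\Gamma$ there. The claim follows.

\emph{Setting 2.} Let $H$ have $m$ eigenvalues equal to $1$ and $n$ equal to $\kappa$, and let $\ell\ne0$. The equation $\tr D=m$ becomes
\[
\frac m{\lambda+1}=\frac{n\lambda}{\lambda+\kappa},
\]
and $\omega_m$ is at most the sum of its two sides. If $\lambda\ge\sqrt\kappa$, the left side is at most $p/\sqrt\kappa$; otherwise the right side is. So $\omega_m\le2p/\sqrt\kappa$. For large $C_0$ this gives $(1-p\,\omega_m/(mn))^k\ge3/4$, and Lemma~\ref{lem:lower} applies.

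\emph{Setting 3.} Let $p'=2\lfloor\alpha p/2\rfloor$. On the first $p'$ coordinates, use the instance of setting~2 with $p'/2$ Gaussian constraints. On the other coordinates, let $F$ be half the squared norm, and constrain $m-p'/2$ of them to be zero. This $F$ does not depend on $m$, and its solution is supported on the first block. Each projection can be simulated by one projection for that block, so setting~2 gives the claim.
\end{proof}

\end{document}
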